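# Synthesis of Differentially Private Interactive Systems over Finitely Many Data Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

It is undecidable whether a given finite-state system is differentially private. We show that a nearly optimal private system can nevertheless be constructed from a specification. We consider systems that hold one of finitely many data sets, fixed in advance, and answer an adaptive examiner forever over finite alphabets. A specification gives each data set an $\omega$-regular payoff. Our main result is an algorithm that, for rational $e^\epsilon>1$, $\delta$ and $\eta>0$, computes to within $\eta$ the best worst-case expected payoff of any $(\epsilon,\delta)$-private system. It also outputs an $(\epsilon,\delta)$-private program that comes within $\eta$ of this optimum. The program may use unbounded memory, and our time bound is not elementary. For safety specifications, we obtain in doubly exponential time a finite automaton with an unwinding-style certificate that can be checked in polynomial time. Finally, we show that the tolerance $\eta$ cannot be removed: for $\delta=0$ and every fixed rational $e^\epsilon>1$, it is undecidable whether a private system attains a given payoff, even for safety specifications.

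## 1 Introduction

**Differential Privacy.** Differential privacy limits how much the behavior of a system may depend on one person's data [DMNS06]. The designer of a private system wants the most useful behavior that respects this limit. If the system answers a single query and everything is finite, the best behavior solves a linear program [GRS09]. A system that runs indefinitely poses a harder problem. It must spread a fixed privacy budget over infinitely many rounds, against an examiner who chooses each query after seeing the earlier responses. The linear program becomes infinite, and it is not clear that its optimum can be computed or approached with bounded memory.

**Formal Methods for Differential Privacy.** Tschantz, Kaynar and Datta [TKD11] model such systems as probabilistic automata. They prove privacy with *unwinding families*, local certificates that track a remaining budget. Their algorithm checks a certificate supplied by the user, and they leave the generation of certificates open. They also observe that bounding the memory of their example system doubles its privacy leakage. Later work showed that no technique of this kind can be complete, since privacy of finite-state systems is undecidable [CKMP22].

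That result concerns a system that someone has already written. A designer is free to choose another system that does the same job. We therefore ask whether an algorithm can find a best private system for a given job, and whether finite memory and local certificates restrict what is achievable. Without privacy, this is Church's synthesis problem, which Büchi and Landweber solved for $\omega$-regular specifications [BL69].

**Contributions.** We solve the private synthesis problem, up to any positive tolerance in utility, for finitely many data sets that are fixed before the interaction. Utility is measured against adaptive examiners. The synthesized system is compared with all private systems, computable or not, and it meets the privacy parameters exactly. Unlike [TKD11], we do not treat data that arrives during the interaction.

Section 3 shows that a private system amounts to a martingale that stays in a fixed polytope. Section 4 uses this view for safety specifications. Theorem 1 constructs a nearly optimal finite automaton together with a local certificate. For these specifications, bounded memory and certifiability thus cost arbitrarily little utility and no privacy.

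Our main technical contribution, in Section 5, is an approximation algorithm for parity games in which one player steers a martingale (Theorem 2). The obstacle is that any fixed rounding error per round adds up without bound. We arrange to make errors only when the martingale spends some of its bounded variance, or when the errors form a geometric series. Section 6 derives our main result, synthesis for all $\omega$-regular specifications (Theorem 3).

Section 7 shows that exact synthesis is undecidable (Theorem 4). Sections 8 and 9 discuss related and future work, and the appendices contain the proofs.

## 2 Background and Motivation

### 2.1 Differential Privacy for Interactive Systems

Let $X$ be a set of $n$ data sets with a symmetric adjacency relation. Let $Q$ and $R$ be finite sets of queries and responses. A *history* is a word in $(Q\times R)^*$, and a *transcript* is a word in $(Q\times R)^\omega$.

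A *system* assigns a distribution over $R$ to each data set, history and next query. We write $P_x(h)$ for the probability that it gives the responses of $h$ to the queries of $h$ when it holds $x$. An *examiner* is a function from histories to queries. Randomized examiners are mixtures of these and add no power. A system, a data set $x$ and an examiner determine a distribution $\Pr_x$ over transcripts.

**Definition 1 (Privacy).** A system is *$(\epsilon,\delta)$-private* if, for every examiner, all adjacent $x,y$ and every measurable set $E$ of transcripts,
$$\Pr\nolimits_x[E]\le e^\epsilon\Pr\nolimits_y[E]+\delta .$$

Throughout, $e^\epsilon>1$ and $\delta\in[0,1)$ are rational. For $\delta=0$, the definition says that $P_x(h)\le e^\epsilon P_y(h)$ for all histories $h$ and adjacent $x,y$.

An automaton in the sense of [TKD11] can load its data set from its input. Given finitely many possible data points, it stores those that precede the first query, up to a fixed number of copies of each, and ignores the rest. Inserting a point changes the stored multiset by at most one element. Running an $(\epsilon,0)$-private system on that multiset therefore gives $\epsilon$-differential noninterference.

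### 2.2 Motivating Example Service

A health agency knows a case count $x\in\{0,\dots,c\}$, and consecutive counts are adjacent. Query $j$ asks whether $x\ge j$. The service responds *yes*, *no* or *wait*. For a margin $\alpha$, *yes* is wrong if $x<j-\alpha$, and *no* is wrong if $x\ge j+\alpha$.

The agency might require that the service is never wrong and never says *wait* twice in a row. It might instead require that the service is never wrong, and that every query asked infinitely often gets *yes* or *no* infinitely often. The first is a safety requirement, while the second involves liveness. In either case the agency wants the private service that meets the requirement with the highest guaranteed probability.

## 3 Modeling Interaction for Synthesis

### 3.1 Specifications

We use the standard facts that $\omega$-regular languages are effectively closed under Boolean operations and effectively recognized by deterministic parity automata [Tho97]. Such an automaton accepts when the largest priority it sees infinitely often is even.

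**Definition 2 (Specification).** A *regular specification* consists of a finite set $\Lambda\subseteq[0,1]$ of rational *levels* and, for each $x\in X$, a payoff function $U_x$ from transcripts to $\Lambda$. The preimage of each level is $\omega$-regular and is given by an automaton.

A *safety specification* is given by a deterministic finite automaton over $Q\times R$, called the *monitor*. Each monitor state $s$ carries a vector $L(s)\in\Lambda^X$, and no coordinate increases along a transition. The payoff is $U_x=\lim_t L_x(s_t)$, where $s_t$ is the monitor state after $t$ rounds.

The *value* of a system is the infimum of $\mathbb E_x[U_x]$ over all data sets $x$ and all examiners. We write $\mathsf{OPT}$ for the supremum of the values of $(\epsilon,\delta)$-private systems. Both requirements of Section 2.2 have $\Lambda=\{0,1\}$.

### 3.2 Labels

We summarize the state of an interaction by a *label* $(z,u,w)$. The vector $z$ is the examiner's posterior over $X$ under a uniform prior. The number $u_{xy}$ is the allowance for failures of privacy that remains for the ordered adjacent pair $(x,y)$. The number $w_x$ is the payoff promised to $x$, weighted by $z_x$. When $\delta=0$ we omit $u$.

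Let $\mathsf{Hi}$ be the polytope of labels in which $z$ is a probability vector, $-1\le w_x\le1$ for all $x$, and, for all adjacent $x,y$,
$$z_x\le e^\epsilon z_y\quad\text{if }\delta=0,\qquad\qquad \max(0,z_x-e^\epsilon z_y)\le u_{xy}\le1\quad\text{if }\delta>0 .$$
For $\ell\in\Lambda^X$, define
$$C_\ell=\{(z,u,w)\in\mathsf{Hi}: w_x\le \ell_xz_x\text{ for all }x\},\qquad \mathsf{Lo}=\{(z,u,w)\in\mathsf{Hi}: w\le0\}.$$
Then $\mathsf{Lo}\subseteq C_\ell\subseteq\mathsf{Hi}$. Let $f(p)$ be the label with all $z_x=1/n$, all $u_{xy}=\delta/n$ and all $w_x=p/n$.

The label $f(-n/2)$ is interior to $\mathsf{Lo}$ within the affine hull of $\mathsf{Hi}$. We take it as the origin of rational coordinates on this hull, scaled so that
$$\kappa B\subseteq\mathsf{Lo}\subseteq\mathsf{Hi}\subseteq B. \tag{1}$$
Here $B$ is the Euclidean unit ball of $\mathbb R^m$, the dimension $m$ is at most $n^2+2n$, and $\kappa>0$ is a rational of polynomial bit length. In these coordinates $f(p)$ is $p+n/2$ times a fixed vector.

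**Definition 3 (Label Process).** A *label process* has a countable set of states, an initial state, and a label in $\mathsf{Hi}$ for each state. For each state $k$ and query $q$, it has a finitely supported distribution $\pi(r,k'\mid k,q)$ over responses and next states. Under this distribution, the mean of the next label must equal the label of $k$.

The process *induces* a system that, on data set $x$, uses the transition probabilities
$$\pi(r,k'\mid k,q)\,\frac{z_x(k')}{z_x(k)}.$$
Under $\pi$ and any examiner, the labels form a bounded martingale and so converge almost surely.

**Lemma 1 (Soundness).** *Suppose a label process starts at $f(p)$. Suppose that for every examiner and every $x$, we have $\lim w_x\le U_x\cdot\lim z_x$ almost surely under $\pi$. Then the induced system is $(\epsilon,\delta)$-private and has value at least $p$.*

For the converse, fix an $(\epsilon,\delta)$-private system of value $p$. Let $P(h)=\frac1n\sum_xP_x(h)$, and consider only histories with $P(h)>0$. Put $z_x(h)=P_x(h)/(nP(h))$. Let $\mathrm{val}_x(h)$ be the infimum of $\mathbb E_x[U_x\mid h]$ over examiners continuing from $h$, or $0$ if $P_x(h)=0$.

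**Lemma 2 (Completeness).** *For each $\tau\in[0,1]$ there are nonempty sets $\mathrm{Box}_\tau(h)\subseteq\mathsf{Hi}$ such that:*

1. *the set of the empty history contains $f(p-n\tau)$;*
2. *every label in $\mathrm{Box}_\tau(h)$ has $z=z(h)$ and $w_x\le z_x(h)\mathrm{val}_x(h)-\tau$;*
3. *for every query $q$, $\ \mathrm{Box}_\tau(h)\subseteq\sum_r\frac{P(hqr)}{P(h)}\mathrm{Box}_\tau(hqr)$.*

Appendix A proves both lemmas.

## 4 Synthesizing Certified Automata

This section treats safety specifications. We write $s\cdot qr$ for the monitor's successor of $s$ on $(q,r)$.

### 4.1 Definition and Soundness

**Definition 4 (Certified Automaton).** A *certified automaton with guarantee $p$* is a finite label process with rational labels and probabilities that starts at $f(p)$. Each state is tagged with a monitor state, and the tags follow the monitor's run. A state with tag $s$ must have its label in $C_{L(s)}$.

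These conditions can be checked in time polynomial in the sizes of the automaton and the specification. By Lemma 1, they imply that the induced system is $(\epsilon,\delta)$-private and has value at least $p$.

For $\delta=0$, the quantity $\epsilon-\ln(z_x/z_y)$ plays the part of the remaining budget in an unwinding family. Unlike the charges of [TKD11], its changes depend on the response and may have either sign.

### 4.2 Algorithm

Call a family of sets $K_s\subseteq\mathbb R^m$, indexed by monitor states, *sustained* if
$$K_s\subseteq\operatorname{conv}\bigcup_{r\in R}K_{s\cdot qr}\qquad\text{for all }s\text{ and }q .$$
A private system yields a sustained family, and a finite sustained family inside the sets $C_{L(s)}$ yields a certified automaton. We need to make the family finite while keeping it exactly sustained.

Given an integer $N$ and a rational $\theta\in(0,1/2]$, define the *scales*
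$$a_{N+1}=\theta,\qquad a_i=\theta a_{i+1}^2/200\quad(0\le i\le N). \tag{2}$$
Any $N$ numbers avoid one of the $N+1$ intervals $[a_i,a_{i+1})$. We call the first such interval their *gap*. A gap $[a,b)$ satisfies $a_0\le a=\theta b^2/200$ and $b\le\theta$. Also, $\log(1/a_0)=O(2^N\log(1/\theta))$.

**Lemma 3 (Discretization).** *Let $(K_s)$ be a sustained family of compact subsets of $B$, for a monitor with $N$ states. There is a sustained family $(F_s)$ of subsets of the grid $\frac{a_0}{2m}\mathbb Z^m$ with $K_s\subseteq\operatorname{conv}F_s$ and $F_s\subseteq K_s+3\theta B$.*

The idea is to consider the distances from a label to the $N$ sets, and their gap $[a,b)$. If some response leads to a set within distance $a$, the label need not move, and no new error arises. Otherwise every available move has length of order at least $b$. Such a move spends variance of order $b^2$, which pays for an error of size $a$.

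The algorithm takes a tolerance $\eta\in(0,1)$ and proceeds as follows.

1. Set $\tau=\eta/(n+2)$ and $\theta=\tau\kappa/3$. Let $F_s$ consist of all points of the grid of Lemma 3 that lie in $C_{L(s)}$.
2. While some $g\in F_s$ lies outside $\operatorname{conv}\bigcup_rF_{s\cdot qr}$ for some $q$, delete $g$ from $F_s$.
3. Find the largest $p$ with $f(p)\in\operatorname{conv}F_{s_0}$, where $s_0$ is the initial monitor state.
4. Output the automaton whose states are the pairs $(s,g)$ with $g\in F_s$, together with the initial state $(s_0,f(p))$. Its transitions are the convex combinations that witness Steps 2 and 3.

**Theorem 1 (Safety Synthesis).** *For a safety specification over finitely many data sets, the algorithm outputs a certified automaton with guarantee $p\ge\mathsf{OPT}-\eta$. It runs in time doubly exponential in the size of its input.*

Appendix B proves Lemma 3 and Theorem 1.

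### 4.3 Example: A Certificate for the Service

Take the safety requirement of Section 2.2 with $c=1$, $\alpha=0$, $e^\epsilon=2$ and $\delta=0$. Write labels as $(z_0,z_1;w_0,w_1)$. The initial label is $f(\frac23)=(\frac12,\frac12;\frac13,\frac13)$.

On the first query, $\pi$ responds *no* and moves to $(\frac23,\frac13;\frac23,0)$, or responds *yes* and moves to $(\frac13,\frac23;0,\frac23)$, each with probability $\frac12$. Afterwards it repeats its response and keeps its label. The induced system is randomized response with a remembered answer, and the labels certify both its privacy and its value $\frac23$.

## 5 Convex Parity Games

The argument of Section 4 lets a label stay still for as long as possible. That is unsuitable for liveness, because progress may require a long series of very small moves. We now develop a technique that handles such moves.

### 5.1 Definition and Duality

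Fix rational polytopes $\mathsf{Lo}\subseteq\mathsf{Hi}$ in $\mathbb R^m$ with the origin interior to $\mathsf{Lo}$. After scaling, we may assume (1).

**Definition 5 (Convex Parity Game).** A *convex parity game* is a finite directed graph. Each *leaf* $v$ carries a rational polytope $C_v$ with $\mathsf{Lo}\subseteq C_v\subseteq\mathsf{Hi}$. Each *inner* node has at least one successor, a nonnegative integer priority, and an owner, either Splitter or Chooser. Every cycle contains a positive priority. There is one additional leaf, $\mathsf{stop}$, with polytope $\mathsf{Lo}$.

A position is a pair $(v,f)$ with $f\in\mathsf{Hi}$. At a node of Splitter, the *allowed* nodes are its successors and $\mathsf{stop}$. At a node of Chooser, Chooser first selects a successor, and the allowed nodes are that successor and $\mathsf{stop}$. In both cases, Splitter then draws the next position $(v',f')$ from a finitely supported distribution with $v'$ allowed and $\mathbb E f'=f$. The play ends at a leaf.

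A *strategy* is a tree whose vertices carry positions and which specifies these distributions. Chooser sees the current vertex. A strategy is *winning* if two conditions hold:

- Every position $(v,f)$ at a leaf has $f\in C_v$.
- Against every Chooser, almost surely the play ends or the largest priority seen infinitely often is even.

A strategy is *computable* if its points and probabilities are rational and a program generates them.

Let $W_v$ be the set of $f$ for which Splitter has a winning strategy from $(v,f)$. It contains $\mathsf{Lo}$, since Splitter can stop. It is convex, since Splitter can draw one of two strategies as part of the first move. Every subtree of a winning strategy is winning.

Write $K^\circ=\{\hat f:\langle f,\hat f\rangle\le1\text{ for all }f\in K\}$ for the polar of $K$. The *dual game* has lower polytope $\mathsf{Hi}^\circ$, upper polytope $\mathsf{Lo}^\circ$, and its own $\mathsf{stop}$ leaf. It replaces each other leaf polytope by its polar, exchanges the owners, and adds one to each positive priority. After scaling by $\kappa$, it satisfies (1) with the same $\kappa$. We write $\widehat W_v$ for its winning sets.

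**Lemma 4 (Weak Duality).** *$W_v\subseteq\widehat W_v^{\,\circ}$ for every node $v$ other than $\mathsf{stop}$.*

### 5.2 Approximating the Winning Sets

Call the nodes of largest priority *top nodes*. Suppose this priority is even, and Splitter can always reach the next top node or win otherwise, at the price of a small error in the point. Repeating this strategy could accumulate unbounded error. The next lemma shows how to avoid that.

**Lemma 5 (Stability).** *Consider a game that satisfies (1), has $N$ nodes including $\mathsf{stop}$, and has an even, positive largest priority. Fix $\theta$ and the scales (2). Let $K_v\subseteq\mathsf{Hi}$ be nonempty rational polytopes, with $K_v=C_v$ at leaves.*

*Suppose that for each inner $v$ and rational $f\in K_v$ we can compute a strategy $\sigma(v,f)$, cut off when it moves into a top node, such that:*

1. *it is winning if moving into a top node counts as a win;*
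2. *each of its positions $(v',f')$ satisfies $\operatorname{dist}(f',K_{v'})<a_0$.*

*Then for each inner $v$ and rational $f\in K_v$ we can compute a winning strategy from $(v,\ f/(1+7\theta/\kappa))$.*

We call the strategies $\sigma(v,f)$ *probes*. The winning strategy follows the nodes visited by a probe, but shrinks the probe's displacements by a small factor $\lambda$. If the probe travels far, we follow it there with probability $\lambda$, and the variance spent pays for the error. If it reaches a top node first, we start a new probe with factor $\lambda/2$, so these errors are summable. If it does neither, it wins by itself.

**Theorem 2 (Convex Parity Games).** *For every convex parity game and every node $v$ other than $\mathsf{stop}$:*

1. *$\operatorname{cl}W_v=\widehat W_v^{\,\circ}$.*
2. *Given a rational $\eta>0$, one can compute a rational polytope $P_v$ with $P_v\subseteq W_v\subseteq(1+\eta)P_v$. One can also compute a winning strategy from each rational point of $P_v$.*

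The proof removes one priority at a time. If the largest priority is even, Lemma 5 shows that a computable number of visits to top nodes is almost as good as infinitely many. If it is odd, we apply the same argument to the dual game. Appendices C and D give the details.

## 6 Mechanizing Synthesis for Regular Specifications

Given a regular specification, we build a game over the polytopes of Section 3.2. Chooser asks the queries. Splitter gives each response together with an *announcement* $\ell\in\Lambda^X$. After each round, Chooser may end the play at the leaf $C_\ell$. Splitter must ensure that
$$\text{for every }x,\quad \ell_x\le U_x(\text{transcript})\text{ in all but finitely many rounds.} \tag{3}$$

Condition (3) is an $\omega$-regular property of the sequence of letters $(q,r,\ell)$. Take a deterministic parity automaton for it with positive priorities. Chooser's nodes record the state of this automaton and the last letter, and carry the state's priority. Splitter's nodes record the state and the pending query, and have priority $0$. Let $v_0$ be Chooser's node before the first round.

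**Lemma 6 (Reduction).** *A winning strategy from $(v_0,f(p))$ yields an $(\epsilon,\delta)$-private system of value at least $p$, which is a probabilistic program if the strategy is computable. Conversely, $f(p)\in W_{v_0}$ whenever $-n/2\le p<\mathsf{OPT}$.*

**Theorem 3 (Regular Synthesis).** *There is an algorithm that takes a regular specification over finitely many data sets and rationals $e^\epsilon>1$, $\delta\in[0,1)$ and $\eta>0$. It outputs a rational $p$ with $\mathsf{OPT}-\eta\le p\le\mathsf{OPT}$, and a probabilistic program that is $(\epsilon,\delta)$-private and has value at least $p$.*

Appendix E proves both statements. In particular, $\mathsf{OPT}$ is a computable real number, and the liveness requirement of Section 2.2 can be met as well as privacy allows, up to any tolerance. The program may use unbounded memory. Each priority removed in Theorem 2 can enlarge the game doubly exponentially, so our bound on the running time is not elementary.

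## 7 Undecidability of Exact Synthesis

The tolerance in Theorems 1 and 3 is necessary.

**Theorem 4 (Exact Synthesis).** *Fix a rational $e^\epsilon>1$. Given finitely many data sets, their adjacency relation and a safety specification, it is undecidable whether some $(\epsilon,0)$-private system has value at least $1/2$.*

The proof, in Appendix F, uses the first round to exhaust the privacy budget. It then forces the promised payoffs to track the state distribution of a probabilistic finite automaton. The simulation continues with probability $1/2$ per letter, so long words have little effect on the value. This is why the result is compatible with Theorem 1.

## 8 Related Work

**Formal Verification of Differential Privacy.** Our certificates descend from the unwinding families of [TKD11]. Xu, Chatzikokolakis and Lin [XCL14] introduced amortized budgets, in which gains and losses may cancel, and our certificates use that idea. Privacy is decidable for certain programs with finite inputs and outputs [BCJSV20] and for a class of automata that generalizes the sparse vector technique [CSV21]. It is undecidable for labeled Markov chains [CKMP22]. All of these works analyze a given system. Theorem 1 gives a different kind of completeness: some nearly optimal system always has a finite certificate.

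**Design of Private Mechanisms.** Ghosh, Roughgarden and Sundararajan [GRS09] express optimal one-round mechanisms as linear programs. Tools such as those of [RHA21, WDXKZ21] search a space of programs for a private one, without bounding its distance from the best of all systems. We know of no earlier algorithm with such a guarantee for unbounded interaction. Epasto, Lyu and Manurangsi [ELM26] show that privacy can require much more memory in streaming problems. Theorem 1 is consistent with this, as its automata are finite but may be very large.

**Games and Martingales.** Representing a strategy by its posterior martingale, and bounding that martingale's total variance, are classical ideas of Aumann and Maschler [AM95]. The pairing in Lemma 4 is a bi-martingale in the sense of Aumann and Hart [AH86]. Halving $\lambda$ at each top node resembles the strategies for concurrent Büchi games in [dAH00].

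The closest algorithmic work concerns stochastic games with several objectives, where achievable sets are also computed from convex hulls and intersections. Chen et al. [CFKSW13] approximate these sets for stopping games, and Ashok et al. [ACKWW20] do so for reachability objectives in general games. Our games have no chance nodes, but they need not stop, and they carry parity conditions. Braverman and Schneider [BS16] prove that information complexity, another optimum over protocols of unbounded length, is computable.

## 9 Future Work

The main case left open is data that arrives throughout the interaction, as in the full model of [TKD11]. The posterior then has unbounded dimension, and our argument does not apply. We have not determined the complexity of approximate synthesis, or which specifications beyond safety admit nearly optimal finite automata. Our method also relies on measuring utility against adaptive examiners, and says nothing about the optimum when the queries are fixed in advance.

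## Appendix A: Proofs for Labels

**Proof of Lemma 1.** Fix an examiner. The ratios $z_x(k')/z_x(k)$ telescope. On data set $x$, a run of $t$ rounds that ends in state $k_t$ therefore has probability $nz_x(k_t)$ times its probability under $\pi$. For an event $E$ determined by the first $t$ rounds,
$$\Pr\nolimits_x[E]-e^\epsilon\Pr\nolimits_y[E]=n\,\mathbb E_\pi\big[(z_x(k_t)-e^\epsilon z_y(k_t))\mathbf 1_E\big].$$
If $\delta=0$, this is at most $0$. Otherwise it is at most $n\,\mathbb E_\pi[u_{xy}(k_t)]=\delta$. Every measurable event can be approximated by such events under $\Pr_x+\Pr_y$, so the system is private.

The law of the infinite run on $x$ has density $n\lim z_x$ with respect to its law under $\pi$. Hence
$$\mathbb E_x[U_x]=n\,\mathbb E_\pi[U_x\lim z_x]\ge n\,\mathbb E_\pi[\lim w_x]=p .\qquad∎$$

**Proof of Lemma 2.** If $\delta>0$, define
$$u_{xy}(h)=\frac1{nP(h)}\sup\sum_{h'}\max\big(0,\,P_x(h')-e^\epsilon P_y(h')\big).$$
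The supremum is over examiners continuing from $h$ and lengths $t\ge|h|$. The sum is over the extensions $h'$ of $h$ of length $t$ that are consistent with the examiner. We have $\max(0,z_x(h)-e^\epsilon z_y(h))\le u_{xy}(h)\le1$. By privacy, $u_{xy}\le\delta/n$ at the empty history.

Let $\mathrm{Box}_\tau(h)$ consist of the labels with
$$z=z(h),\qquad u_{xy}\in[u_{xy}(h),1],\qquad w_x\in[-1,\ z_x(h)\mathrm{val}_x(h)-\tau].$$
This set is nonempty, lies in $\mathsf{Hi}$, and satisfies items 1 and 2.

Fix $q$ and put $\pi_r=P(hqr)/P(h)$. Then $z(h)=\sum_r\pi_rz(hqr)$. An examiner may ask $q$ and then continue nearly optimally after each response. Since the sum defining $u_{xy}$ is nondecreasing in $t$, this gives
$$u_{xy}(h)\ge\sum_r\pi_ru_{xy}(hqr),\qquad z_x(h)\mathrm{val}_x(h)\le\sum_r\pi_rz_x(hqr)\mathrm{val}_x(hqr).$$
So each coordinate interval at $h$ lies in the $\pi$-average of the corresponding intervals at the histories $hqr$. This is item 3. ∎

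## Appendix B: Proofs for Safety Synthesis

**Proof of Lemma 3.** Let $\rho(f)=\theta(1+|f|^2)$. On $B$, this function is at most $2\theta$ and is $1$-Lipschitz. Define
$$d_s(g)=\min_{f\in K_s}\big(|g-f|-\rho(f)\big),$$
with $d_s=\infty$ if $K_s$ is empty. Let $[a(g),b(g))$ be the gap of the $N$ numbers $d_s(g)$. Let $F_s$ consist of the grid points $g$ with $d_s(g)<a(g)$. Then $F_s\subseteq K_s+3\theta B$.

Grid cells have diameter less than $a_0$, and $d_s$ is $1$-Lipschitz. If $d_s(y)\le0$, all corners of a cell containing $y$ therefore lie in $F_s$. Thus
$$d_s(y)\le0\quad\Longrightarrow\quad y\in\operatorname{conv}F_s. \tag{4}$$
In particular, $K_s\subseteq\operatorname{conv}F_s$.

To show that $(F_s)$ is sustained, fix $g\in F_s$ and $q$, and write $a=a(g)$ and $b=b(g)$. If $d_{s\cdot qr}(g)<a$ for some $r$, then $g\in F_{s\cdot qr}$ and we are done. Otherwise $d_{s\cdot qr}(g)\ge b$ for all $r$.

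Write $g=f+e$ with $f\in K_s$ and $|e|<\rho(f)+a$. Since $(K_s)$ is sustained, $f$ is a convex combination $\sum_i\pi_if_i$ with $f_i\in K_{s_i}$, where each $s_i$ has the form $s\cdot qr$. For each $i$,
$$b\le|g-f_i|-\rho(f_i)\le a+2|f-f_i|,$$
so $|f-f_i|\ge b/4$. Consequently
$$\bar\rho:=\sum_i\pi_i\rho(f_i)=\rho(f)+\theta\sum_i\pi_i|f_i-f|^2\ge\rho(f)+\frac{\theta b^2}{16}\ge|e| .$$
The points $g_i=f_i+e\,\rho(f_i)/\bar\rho$ satisfy $\sum_i\pi_ig_i=g$ and $d_{s_i}(g_i)\le0$. By (4), $g\in\operatorname{conv}\bigcup_iF_{s_i}$. ∎

**Proof of Theor 1.** Take a private system of value $p_0\ge\mathsf{OPT}-\eta/2$. Let $K_s$ be the closure of the union of the sets $\mathrm{Box}_0(h)$ over the histories that lead the monitor to $s$. By Lemma 2, and because convex hulls of compact sets are compact, this family is sustained. It has $f(p_0)\in K_{s_0}$. Since $\mathrm{val}_x(h)\le L_x(s)$, we also have $K_s\subseteq C_{L(s)}$.

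Apply Lemma 3 to the sustained family $(1-\tau)K_s$. The resulting grid sets lie in
$$(1-\tau)K_s+\tau\kappa B\subseteq C_{L(s)},$$
by (1) and convexity. They are sustained, so Step 2 never deletes any of their points. Their convex hull at $s_0$ contains
$$(1-\tau)f(p_0)=f\big(p_0-\tau(p_0+n/2)\big).$$
Step 3 therefore finds $p\ge p_0-\eta/2\ge\mathsf{OPT}-\eta$. The output satisfies Definition 4 by construction.

The grid has at most $(1+4m/a_0)^m$ points in $B$, which is doubly exponential in the input size. All steps are linear programs, whose number and size are polynomial in this quantity and the input size. ∎

## Appendix C: Proofs of Weak Duality and Stability

**Proof of Lemma 4.** Take winning strategies from $(v,f)$ in the game and from $(v,\hat f)$ in its dual, and run them together. At each inner node, the strategy whose Splitter owns the node moves first. Unless it stops, the successor it draws serves as Chooser's selection for the other strategy, which then moves. The joint run ends when either strategy stops or both reach a leaf.

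Each strategy faces a randomized Chooser, that is, a mixture of deterministic ones. An infinite run cannot satisfy both parity conditions, so the joint run ends almost surely.

The inner product of the two current points is a bounded martingale. At the end, the pair of points lies in $C_{v'}\times C_{v'}^\circ$ for a leaf $v'$, in $\mathsf{Lo}\times\mathsf{Lo}^\circ$, or in $\mathsf{Hi}\times\mathsf{Hi}^\circ$. The final inner product is therefore at most $1$, and so $\langle f,\hat f\rangle\le1$. ∎

**Proof of Lemma 5.** We first build a strategy whose moves preserve the mean only approximately. We then bound its errors, check the parity condition, and repair the errors.

*Configurations.* For $g\in\mathsf{Hi}$, let $[a(g),b(g))$ be the gap of the $N$ numbers $\operatorname{dist}(g,K_v)$. Call $v$ *near* $g$ if $\operatorname{dist}(g,K_v)<a(g)$. A configuration consists of:

- an *anchor* $g\in\mathsf{Hi}$ and a node $v$ near $g$;
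- a weight $\lambda\in(0,a_0]$;
- a vertex of a probe, with position $(v,f)$ and $|f-g|<b(g)/2$.

The *point* of the configuration is $y=g+\lambda(f-g)$ if $v$ is inner, and $y=f$ if $v$ is a leaf. It lies in $\mathsf{Hi}$, and at a leaf it lies in $C_v$. At an inner node, $|y-g|\le a_0$.

For $v$ near $g$, let $\mathrm{fresh}(v,g,\lambda)$ be the configuration at the root of $\sigma(v,f)$, where $f$ is the point of $K_v$ nearest to $g$. At a leaf, this probe is a single vertex.

For any position $(v',f')$ of a probe, hypothesis 2 has two consequences.

- The node $v'$ is near $f'$, and the point of $\mathrm{fresh}(v',f',a_0)$ is within $a_0$ of $f'$.
- If $|f'-g|<b(g)/2$, then $\operatorname{dist}(g,K_{v'})<b(g)$. By the choice of the gap, $v'$ is then near $g$.

*Moves.* Consider a configuration at an inner node, after Chooser's selection if there is one. Write $a=a(g)$ and $b=b(g)$.

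**Case 1: no allowed node is near $g$.** Make the first move of the probe of $\mathrm{fresh}(v,g,\lambda)$, with outcome $(v',f')$. Go to $\mathrm{fresh}(v',f',a_0)$. By the second consequence above, $|f'-g|\ge b/2$.

**Case 2: some allowed node $v^*$ is near $g$.** Make the next move of the current probe, with outcome $(v',f')$.

- **(a)** If $|f'-g|\ge b/2$, go to $\mathrm{fresh}(v',f',a_0)$ with probability $\lambda$. Otherwise go to $\mathrm{fresh}(v^*,g,\lambda)$.
- **(b)** If $|f'-g|<b/2$ and $v'$ is a top node, go to $\mathrm{fresh}(v',g,\lambda/2)$.
- **(c)** In the remaining case, keep $g$ and $\lambda$, and continue at the probe's new vertex.

A *jump* is a move that changes the anchor: Case 1, or the first alternative of (a).

*Errors.* For the present move, let $y'$ be the next point and let $e=\mathbb Ey'-y$. Let $J$, $H$ and $Z$ be the probabilities of a jump, of case (b), and of entering a leaf. We claim that
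$$|e|\le3aJ+\lambda H+\theta Z. \tag{5}$$

In Case 1 we have $J=1$. The mean of $f'$ is within $a$ of $g$, the point $y'$ is within $a_0$ of $f'$, and $y$ is within $a_0$ of $g$. So $|e|\le3a$.

In Case 2 we have $y=\mathbb E[g+\lambda(f'-g)]$. We compare $g+\lambda(f'-g)$ with the mean of $y'$ given the probe's outcome.

- In (a), they differ by at most $\lambda a_0+\lambda a$, plus at most $\theta$ times the conditional probability of entering a leaf. The conditional probability of a jump is $\lambda$.
- In (b), they differ by at most $\lambda a/2+\lambda b/2\le\lambda$.
- In (c), they are equal at an inner node and differ by at most $b/2\le\theta$ at a leaf.

Averaging over the outcomes proves (5).

*A potential.* Assign to each configuration the quantities
$$\Theta=2\lambda+\theta\cdot\mathbf 1[v\text{ is inner}],\qquad\Phi=1-|y|^2,\qquad\Psi=2\Theta+\theta\Phi .$$
Then $0\le\Psi\le7\theta$. We use primes for their values after the move. Case (b) lowers $2\lambda$ by $\lambda$, and a jump raises it by at most $2a_0$. With (5), this gives
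$$\Theta-\mathbb E\Theta'\ge\lambda H+\theta Z-2aJ\ge|e|-5aJ .$$
On a jump, $|y'-y|\ge b/2-2a_0\ge b/4$. Therefore
$$\Phi-\mathbb E\Phi'=\mathbb E|y'-y|^2+2\langle y,e\rangle\ge Jb^2/16-2|e| .$$
Since $\theta b^2=200a$ and $\theta\le1/2$, these two bounds yield
$$\Psi-\mathbb E\Psi'\ge(2-2\theta)|e|+(12.5-10)aJ\ge|e|+a_0J. \tag{6}$$

*The parity condition.* Fix a Chooser. By (6), the expected number of jumps is at most $7\theta/a_0$, so almost surely there are finitely many. Consider an infinite play after its last jump.

If (b) occurs infinitely often, the play sees the largest priority infinitely often and wins. Otherwise $\lambda$ is eventually a positive constant. Each later occurrence of (a) would cause a jump with probability $\lambda$, so almost surely (a) occurs only finitely often.

From some time on, then, only (c) occurs. The play follows a single probe forever, without entering a top node or a leaf. That probe runs with its own transition probabilities. By hypothesis 1, the probability that this happens and the parity condition fails is zero. There are only countably many vertices at which the last probe can start, so the parity condition holds almost surely on infinite plays.

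*Repair.* Start at $\mathrm{fresh}(v,f,a_0)$ with $f\in K_v$; its point is $f$. Give each vertex of the resulting tree the weight $\omega=1+\Psi/\kappa$, except that the root gets $1+7\theta/\kappa$. By (6), every move satisfies $\omega-\mathbb E\omega'\ge|e|/\kappa$.

Replace each point $y$ by $y/\omega$, and multiply each transition probability by $\omega'/\omega$. With the remaining probability $(\omega-\mathbb E\omega')/\omega$, if it is positive, move to $\mathsf{stop}$ with the point $-e/(\omega-\mathbb E\omega')$. This point lies in $\kappa B\subseteq\mathsf{Lo}$. The mean of the next point is now
$$(\mathbb Ey'-e)/\omega=y/\omega,$$
so the moves are legal. Points at leaves remain in their polytopes, which are convex and contain the origin.

The probability of reaching any vertex of the old tree is multiplied by the ratio of its weight to the root's, which is at most $1$. Null sets of infinite plays therefore remain null, and the repaired strategy is winning.

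Nearest points in rational polytopes, squared distances and the weights are all rational and computable. Hence the strategy is computable. ∎

## Appendix D: Proof of Theorem 2

We use induction on the number of distinct positive priorities. At leaves we always take $P_v=C_v$.

**Base Case.** With no positive priority, the graph is acyclic. By backward induction, $W_v$ is the convex hull of the successors' winning sets at Splitter's nodes, and their intersection at Chooser's nodes. These are computable rational polytopes, and linear programming gives the strategies. Polarity exchanges the two operations, which proves item 1.

**Truncation.** Otherwise, define a game $G^k$ with a copy $(v,j)$ of each inner node $v$ for each $1\le j\le k$. Moving into a top node decreases $j$ by one, and other moves preserve $j$. The leaves are unchanged, and copies of top nodes get priority $0$. Each $(v,0)$ is a new leaf, with polytope $\mathsf{Hi}$ if the largest priority is even and $\mathsf{Lo}$ if it is odd.

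No copy of a top node lies on a cycle. So $G^k$ is a convex parity game with fewer positive priorities, and the inductive hypothesis applies to it. Its dual is the truncation of the dual game. Write $W_v^j$ for its winning set at $(v,j)$, with $W_v^j=C_v$ if $v$ is a leaf.

**Even Largest Priority.** Cutting strategies off shows that $W_v\subseteq W_v^{j+1}\subseteq W_v^j$.

Choose a rational $\theta\le1/2$ with $(1+\theta)(1+7\theta/\kappa)\le1+\eta$, and take the scales (2) for the $N$ nodes of the game. Cover $B$ by $M$ cubes of diameter less than $a_0/2$, and set $k=NM+1$.

Consider the set of pairs $(v,\text{cube})$ such that $W_v^j$ meets the cube. It has at most $NM$ elements and can only shrink as $j$ grows. It is therefore unchanged from some $j<k$ to $j+1$. For this $j$ and all $v$, each point of $W_v^j$ is within distance less than $a_0/2$ of $W_v^{j+1}$.

Apply the inductive hypothesis to $G^k$ with tolerance $\eta'=a_0/4$, obtaining polytopes $P_{v,j}$. For the same $j$,
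$$\operatorname{dist}(f,P_{v,j+1})<a_0\qquad\text{for all inner }v\text{ and all }f\in(1+\eta')P_{v,j}, \tag{7}$$
because the distance is less than $\eta'+a_0/2+\eta'$. Condition (7) can be tested on the vertices of the polytope, so we can find some $j<k$ that satisfies it.

Put $K_v=P_{v,j+1}$ for inner $v$. As probes, take the computed winning strategies from the nodes $(v,j+1)$, cut off when they move into a top node. Hypothesis 1 of Lemma 5 is immediate.

For hypothesis 2, recall that subtrees of winning strategies are winning. At a leaf $v'$, a probe's point lies in $C_{v'}$. At an inner node $v'$ before the cut-off, it lies in $W_{v'}^{j+1}\subseteq(1+\eta')K_{v'}$, and so within $\eta'$ of $K_{v'}$. At the cut-off it lies in $W_{v'}^j\subseteq(1+\eta')P_{v',j}$, and (7) applies.

Lemma 5 now gives computable winning strategies from the rational points of $P_v=K_v/(1+7\theta/\kappa)$. By convexity, $P_v\subseteq W_v$. Since $\eta'\le\theta$,
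$$W_v\subseteq W_v^k\subseteq W_v^{j+1}\subseteq(1+\eta)P_v\subseteq(1+\eta)W_v. \tag{8}$$
This proves item 2. Note that $k$ is computable from $N$, $m$, $\kappa$ and $\eta$.

**Odd Largest Priority.** Here $W_v^k\subseteq W_v$, since a strategy for $G^k$ can move to $\mathsf{stop}$ wherever it would move to a new leaf. The dual game has an even largest priority. By (8), $\widehat W_v^k\subseteq(1+\eta)\widehat W_v$ for a computable $k$.

Combining Lemma 4, the polar of this inclusion, and item 1 for $G^k$, we get
$$W_v\subseteq\widehat W_v^{\,\circ}\subseteq(1+\eta)\big(\widehat W_v^k\big)^\circ=(1+\eta)\operatorname{cl}W_v^k\subseteq(1+\eta)\operatorname{cl}W_v .$$
As $\eta$ is arbitrary, item 1 follows. The polytopes and strategies computed for $G^k$ with tolerance $\eta$ satisfy item 2 with factor $(1+\eta)^2$. Starting from a smaller tolerance gives item 2 as stated.

It remains to prove item 1 when the largest priority is even. The dual game then falls under the odd case, and its dual has the same winning sets as the original game. Hence $\operatorname{cl}\widehat W_v=W_v^\circ$. Taking polars gives $\widehat W_v^{\,\circ}=\operatorname{cl}W_v$, because $W_v$ is convex and contains the origin. ∎

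## Appendix E: Proofs for Regular Synthesis

**Proof of Lemma 6.** Take a winning strategy from $(v_0,f(p))$. After an announcement $\ell$, Chooser may select the leaf $C_\ell$. The current label is then an average of points of $C_\ell$ and $\mathsf{Lo}$, so it lies in $C_\ell$.

Restrict Chooser to asking queries, and merge the two moves of each round. If the strategy stops, let it keep its label and give a fixed response forever. This defines a label process.

On stopped runs, $\lim w_x\le0$. On the other runs, $w_x\le\ell_xz_x$ after every round, and (3) holds almost surely. In both cases $\lim w_x\le U_x\lim z_x$, so Lemma 1 applies. If the strategy is computable, so are the induced transition probabilities.

Conversely, take a private system of value $p_0$ and any $\tau\in(0,1]$. By Lemma 2, Splitter can start at $f(p_0-n\tau)$, draw responses with probabilities $P(hqr)/P(h)$, and keep the label in $\mathrm{Box}_\tau(h)$. At history $h$, let it announce for each $x$ the least level $\ell_x$ with
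$$\ell_xz_x(h)\ge z_x(h)\mathrm{val}_x(h)-\tau .$$
The largest level qualifies, so $\ell_x$ exists. The label lies in $C_\ell$, so the condition at the leaves holds.

Until it selects a leaf, a Chooser acts as an examiner. The transcript then has law $P=\frac1n\sum_x\Pr_x$. Let $h_t$ be its prefix of length $t$, and let $z_x^\infty=\lim z_x(h_t)$. Then
$$\mathbb E_P[z_x^\infty U_x\mid h_t]=z_x(h_t)\,\mathbb E_x[U_x\mid h_t]\ge z_x(h_t)\mathrm{val}_x(h_t).$$
By Lévy's upward theorem, the left side converges almost surely to $z_x^\infty U_x$. So for all large $t$,
$$U_x\,z_x(h_t)\ge z_x(h_t)\mathrm{val}_x(h_t)-\tau .$$
Since $U_x$ is a level and $\ell_x$ is the least qualifying one, (3) follows. Thus $f(p_0-n\tau)\in W_{v_0}$.

We may take $p_0-n\tau$ arbitrarily close to $\mathsf{OPT}$. The set $W_{v_0}$ is convex and contains the origin $f(-n/2)$, which gives the claim. ∎

**Proof of Theorem 3.** Apply Theorem 2 with tolerance $\eta'=\eta/(1+n/2)$. Use linear programming to find the largest $p$ with $f(p)\in P_{v_0}$. By the second part of Lemma 6,
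$$p+n/2\ge\frac{\mathsf{OPT}+n/2}{1+\eta'},$$
so $p\ge\mathsf{OPT}-\eta$. By the first part, the computed strategy from $f(p)$ gives a private program of value at least $p$. In particular, $p\le\mathsf{OPT}$. ∎

## Appendix F: Proof of Theorem 4

We reduce from the following undecidable problem [Paz71, GO10]. We are given rational column-stochastic $k\times k$ matrices $A_c$, indexed by the letters of a finite alphabet, and a proper subset $F$ of $\{1,\dots,k\}$. Let $D$ be the polytope of probability vectors that give $F$ mass at most $1/2$. The question is whether
$$A_{c_t}\cdots A_{c_1}e_1\in D\qquad\text{for every word }c_1\cdots c_t, \tag{9}$$
where $e_1,\dots,e_k$ are the unit vectors.

**Construction.** For $\mu\in\mathbb R^k$, let $I_0(\mu)=(\mu,0)$ and $I_1(\mu)=(0,\mu)$ in $\mathbb R^{2k}$. Put $f^0=I_0(e_1)$.

There are *working* data sets $(j,+)$ and $(j,-)$ for $1\le j\le2k$, and two further data sets $\top$ and $\bot$. Each working data set is adjacent to $\top$ and $\bot$, and there are no other adjacencies. The queries are the letters and one more query, $\mathsf{test}$. The responses are $0,1,\dots,K$, for a sufficiently large $K$.

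Let the bit $\beta$ be $0$ if the first response is $0$, and $1$ otherwise. With $\gamma=1/(2-e^{-\epsilon})$, the payoffs of $\top$ and $\bot$ are $\gamma\beta$ and $\gamma(1-\beta)$.

After the first round, the monitor is in *phase* $0$. It moves between phases $0$ and $1$ until it enters an absorbing *terminal*, which is named by a vector $f\in\mathbb R^{2k}$. From phase $i$ it moves as follows.

- On $\mathsf{test}$, the responses lead to the terminals $I_i(\mu)$, where $\mu$ ranges over the vertices of $D$.
- On a letter $c$, response $0$ leads to phase $1-i$. Response $j\in\{1,\dots,k\}$ leads to the terminal $2I_i(e_j)-I_{1-i}(A_ce_j)$.

Any surplus response acts like response $1$. At terminal $f$, the data set $(j,\pm)$ has payoff $\frac12\pm\frac14(f-f^0)_j$, which lies in $[0,1]$. Before a terminal is reached, its level is $1$. This is a safety specification.

**If (9) holds, value $1/2$ is attainable.** In the first round, respond $0$ with probability $\frac12$ on working data sets, $\frac12e^{-\epsilon}$ on $\top$, and $1-\frac12e^{-\epsilon}$ on $\bot$. Otherwise respond $1$. Afterwards, ignore the data set. This is $(\epsilon,0)$-private, since $2-e^{-\epsilon}\le e^\epsilon$. It gives $\top$ and $\bot$ expected payoff $1/2$.

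Maintain a vector $\mu$, initially $e_1$. On a letter $c$, give response $j\ge1$ with probability $\mu_j/2$. With the remaining probability $1/2$, respond $0$ and replace $\mu$ by $A_c\mu$. On $\mathsf{test}$, draw a vertex of $D$ with mean $\mu$, which (9) makes possible.

The vector that equals $I_i(\mu)$ in phase $i$ and $f$ at terminal $f$ is then a martingale starting at $f^0$. So every working data set has expected payoff at least $1/2$ against every examiner.

**If value $1/2$ is attained, (9) holds.** Whatever the first query, the payoffs of $\top$ and $\bot$ force $\Pr_\top[\beta=0]\le\frac12e^{-\epsilon}$ and $\Pr_\bot[\beta=1]\le\frac12e^{-\epsilon}$. By privacy, a working data set $x$ gives each value of $\beta$ probability at most $1/2$. All these inequalities are therefore equalities.

Fix a sequence of queries. The inequalities $P_x(h)\le e^\epsilon P_\top(h)$, summed over the histories with these queries and $\beta=0$, give an equality. So each of them is an equality. The same argument applies to $\bot$ and $\beta=1$. Hence all working data sets follow one common law, and we consider only histories that have positive probability under it.

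From any history, the examiner can force a terminal, where the payoffs of $(j,+)$ and $(j,-)$ sum to $1$. Thus
$$\mathrm{val}_{(j,+)}(h)+\mathrm{val}_{(j,-)}(h)\le1 .$$
At the empty history, both terms are at least $1/2$. Under any query, each term is at most the mean of its next value. By induction, the sum is $1$ at every history and each term is a martingale. We may therefore write
$$\mathrm{val}_{(j,\pm)}(h)=\tfrac12\pm\tfrac14(Y(h)-f^0)_j .$$
Here $Y$ is a martingale under every query, starts at $f^0$, and equals $f$ at terminal $f$.

The query $\mathsf{test}$ shows that $Y(h)\in I_i(D)$ in phase $i$. After the first round, $Y$ has mean $I_0(e_1)$. Since $e_1$ is a vertex of the probability simplex, $Y=I_0(e_1)$ at every such history.

Now suppose $Y(h)=I_i(\mu)$ in phase $i$, and the query is a letter $c$. Let $t_j$ be the probability of the $j$th terminal. Let $t_0$ be the probability of response $0$, after which $Y=I_{1-i}(\mu')$ for some $\mu'\in D$.

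In block $i$, the martingale equation gives $2t_j=\mu_j$, so $t_0=1/2$. In the other block it gives $\frac12\mu'-\frac12A_c\mu=0$, so $\mu'=A_c\mu$.

By induction, for every word there is a history of positive probability, in some phase $i$, at which $Y=I_i(A_{c_t}\cdots A_{c_1}e_1)$. This vector lies in $I_i(D)$, which proves (9). ∎
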